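# A Sharp Relaxation Bound for LQP Methods with Deflected Search Directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bnouhachem et al. [Appl. Math. Inf. Sci. 10(4), 1375–1383 (2016)] deflect the search direction of a logarithmic-quadratic proximal (LQP) method by the previous direction and over-relax the resulting step. We ask how far these two devices can be combined. We treat all bounded deflection rules that depend only on the angle between the two directions and are continuous at the angles $0$ and $\pi$. Let $\bar m$ be the supremum of the length of the memory term relative to the new direction. Let $\omega=\gamma(1-\rho)$, where $\gamma\in(0,2]$ is the relaxation factor and $\rho$ is the averaging weight. With prediction parameters bounded away from zero, the method converges for all solvable continuous monotone complementarity problems and all logarithmic weights $\mu\in(0,1)$ if and only if $\omega\le\max\{1,2/(1+\bar m)\}$. For fixed $\mu$ and starting points near a positive solution, the threshold is $1+\mu$ times this number. With its published parameters, the 2016 algorithm can cycle on a strongly monotone problem in two variables. We also find the exact constant-parameter convergence region of the Camerini–Fratta–Maffioli subgradient method with known optimal value.

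**Keywords:** Nonlinear complementarity problems, monotone operators, logarithmic-quadratic proximal method, deflected direction, over-relaxation.

## 1 Introduction

Given $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

In what follows $F$ is continuous and monotone, and the set $\Omega^*$ of solutions is not empty.

The LQP method of Auslender et al. [1] keeps its iterates positive by means of a logarithmic term of weight $\mu\in(0,1)$. He et al. [9] and Bnouhachem et al. [2], among others, developed prediction-correction versions of it. At the iterate $x^k$, the method of [2] computes a vector $g^k$ and a number $\phi_k>0$ such that $(g^k)^T(x^k-z)\ge\phi_k$ for all $z\in\Omega^*$. Bnouhachem et al. [3], following Han [8], added a memory term. Starting from $D_0=0$, they set

$$D_k=g^k+\lambda_kD_{k-1},\qquad x^{k+1}=\rho x^k+(1-\rho)P_K\Big[x^k-\gamma\frac{\phi_k}{\|D_k\|^2}D_k\Big], \tag{2}$$

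where $P_K$ is the projection onto $K=\mathbb R^n_+$, $0<\rho<1$, $\lambda_1=0$, and

$$\lambda_k=\max\Big\{0,-\frac{(g^k)^TD_{k-1}}{\|D_{k-1}\|^2}\Big\}. \tag{3}$$

Their analysis is carried out for $\gamma=1$. Their final algorithm admits every $\gamma\in[1,2)$, and their experiments use $\gamma=1.9$.

Rule (3) goes back to the subgradient method of Camerini, Fratta and Maffioli [5]. That paper and its extensions by Brännlund [4] and by d'Antonio and Frangioni [6] restrict the step in a way that amounts to $\gamma\le1$. Without deflection, the whole range $\gamma<2$ is available. Kiwiel [11] also reaches this range, by aggregating the right-hand sides of the inequalities along with their normals, which changes the step formula. We know of no earlier determination of the admissible range for (2) itself.

We determine this range for the angle-dependent rules of Section 3. Each rule has a constant $\bar m$, the supremum of the possible values of $\|\lambda_kD_{k-1}\|/\|D_k\|$. Put

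$$\omega=\gamma(1-\rho),\qquad \omega^*=\max\Big\{1,\frac2{1+\bar m}\Big\}. \tag{4}$$

Suppose that $\gamma\le2$ and that the prediction parameters stay bounded away from zero. We prove global convergence for $\omega\le\omega^*$, and convergence near a positive solution for $\omega<(1+\mu)\omega^*$ (Theorem 1). For every $\omega>(1+\mu)\omega^*$ both statements fail, even for a strongly monotone Lipschitz mapping of the plane (Theorem 2).

Rule (3) has $\omega^*=1$. Thus the analysis of [3] for $\gamma=1$ stands, but its extension to all $\gamma<2$ does not. With the published parameters, the algorithm can solve the problem $F(x)=x-x^*$, $x^*>0$, only by landing exactly on $x^*$ (Theorem 3). For the method of [5] with constant deflection parameter $\tau$ and known optimal value, the exact region is $\gamma\le1$ or $\gamma<2(1-\tau)$ (Theorem 4).

## 2 Preliminaries

We first collect two standard facts.

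**Lemma 1.** *If $K$ is nonempty, closed and convex, then $P_K$ is nonexpansive and*

$$(y-P_K[y])^T(P_K[y]-z)\ge0\qquad\text{for all } y\in\mathbb R^n,\ z\in K. \tag{5}$$

**Lemma 2.** *A strongly monotone Lipschitz mapping from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a strongly monotone Lipschitz extension to $\mathbb R^n$.*

**Proof:** Call the mapping $f$. For small $t>0$, the mapping $I-tf$ has Lipschitz constant less than one. Kirszbraun's theorem [10] extends it to a mapping $T$ on $\mathbb R^n$ with the same constant. Take $(I-T)/t$. □

We next recall how $g^k$ and $\phi_k$ are computed in [2,3]. Fix $\mu,\eta\in(0,1)$ and write $\theta=1/(1+\mu)$. Let $x^k>0$ and $X_k=\operatorname{diag}(x^k)$.

**First step:** Choose $\beta_k>0$ so that the unique positive solution $\tilde x^k$ of

$$\beta_kF(x^k)+\tilde x^k-(1-\mu)x^k-\mu X_k^2(\tilde x^k)^{-1}=0, \tag{6}$$

where the inverse is componentwise, satisfies

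$$\|\xi^k\|\le\eta\|r^k\|,\qquad r^k=x^k-\tilde x^k,\quad \xi^k=\beta_k\big(F(\tilde x^k)-F(x^k)\big). \tag{7}$$

Such a $\beta_k$ is called *admissible*. If $r^k=0$, then $F(x^k)=0$ and the method stops.

**Second step:** Compute

$$d^k=r^k+\theta\xi^k,\qquad \alpha_k=\frac{\theta\big(\|r^k\|^2+(r^k)^T\xi^k\big)}{\|d^k\|^2},\qquad v^k=\alpha_kd^k, \tag{8}$$

$$\bar x^k=P_{\mathbb R^n_+}\big[x^k-\alpha_k\theta\beta_kF(\tilde x^k)\big],\qquad g^k=x^k-\bar x^k,\qquad \phi_k=\frac{\|g^k\|^2+\|v^k\|^2}2. \tag{9}$$

The third step of [3] is (2)–(3). Its self-adaptive rule multiplies $\beta_k$ by $0.8\|r^k\|/\|\xi^k\|$ until (7) holds. The accepted value is passed unchanged to the next iteration if $\|\xi^k\|>0.3\|r^k\|$. The experiments use

$$\beta_1=1,\qquad\mu=\rho=0.01,\qquad\eta=0.9,\qquad\gamma=1.9. \tag{10}$$

The analysis rests on [3, Lemma 5], which states that $D_{k-1}^T(x^k-z)\ge0$ for $z\in\Omega^*$. Its proof uses $\|D_{k-1}\|\,\|x^k-x^{k-1}\|\le\phi_{k-1}$. After relaxation, the available bound is $\omega\phi_{k-1}$. When $\omega>1$, the iterate may therefore pass the solution, and the old direction then points the wrong way. Our approach is to measure this overshoot and to follow how it is carried into later steps.

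## 3 Iterative method and convergence results

A *deflection rule* is a bounded function $\psi:[-1,1]\to[0,\infty)$ that is continuous at $\pm1$. We keep the first two steps and generalize the third.

**Third step:** Set $\lambda_1=0$ and, for $k\ge2$,

$$c_k=-\frac{(g^k)^TD_{k-1}}{\|g^k\|\,\|D_{k-1}\|},\qquad\lambda_k=\psi(c_k)\frac{\|g^k\|}{\|D_{k-1}\|}. \tag{11}$$

Then compute $D_k$ and $x^{k+1}$ from (2).

Define

$$m(c)=\frac{\psi(c)}{\sqrt{1-2c\psi(c)+\psi(c)^2}},\qquad \bar m=\sup_{|c|<1}m(c)\in[0,\infty]. \tag{12}$$

If $\bar m<\infty$, continuity at $\pm1$ gives $D_k\neq0$ and $\lambda_k\|D_{k-1}\|\le\bar m\|D_k\|$ whenever $g^k\ne0$.

We say that the method *converges* if no $D_k$ with $k\ge1$ vanishes, and the iterates either stop at a solution or tend to one.

**Remark 1.** The family contains the following rules.

- The choice $\psi=0$ gives the relaxed form of the method of [2], with $\omega^*=2$.
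- The choice $\psi(c)=\tau\max\{c,0\}$, $\tau\ge0$, gives the rule of [5]. Here $m$ is nondecreasing, $\bar m=\tau/|1-\tau|$, and $\omega^*=\max\{1,2(1-\tau)\}$. Rule (3) is the case $\tau=1$, where $\bar m=\infty$.
- The choice $\psi=1$ gives the average direction of Sherali and Ulular [12], with $\omega^*=1$.

The next two lemmas strengthen the inequality $g^T(x-z)\ge\phi$ of [2,3]. We drop the index $k$ and put

$$w_j=\frac{r_j^2}{\tilde x_j},\qquad A=\alpha\theta\mu,\qquad \chi_0=1+\frac{\mu^2(1-\eta)}{26}.$$

**Lemma 3.** *If $r\ne0$, then for every $z\in\Omega^*$,*

$$g^T(x-z)\ \ge\ \phi+\tfrac12\|g-v\|^2+Aw^T\bar x\ \ge\ \chi_0\phi. \tag{13}$$

*Moreover, $g\neq0$ and*

$$\frac{\phi}{\|g\|}\ge\|v\|\ge\frac{1-\eta}3\|r\|. \tag{14}$$

**Proof:** Equation (6) can be written as

$$\beta F(x)=(1+\mu)r+\mu w, \tag{15}$$

so $\alpha\theta\beta F(\tilde x)=v+Aw$. Monotonicity gives $r^T\xi\le0$, and hence $\|d\|^2\le2\|r\|^2$. From (7) and (8) we obtain the second inequality of (14), together with

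$$A\ge\frac{\mu(1-\eta)}8,\qquad v^T(r-v)=A\|r\|^2\ge\mu\|v\|^2. \tag{16}$$

By (5) and $F(\tilde x)^T(\tilde x-z)\ge0$,

$$\begin{aligned}g^T(\bar x-z)&\ge(v+Aw)^T(\bar x-\tilde x)\\&=v^T(r-g)+Aw^T\bar x-A\|r\|^2\\&=\|v\|^2-v^Tg+Aw^T\bar x.\end{aligned}$$

Adding $\|g\|^2$ proves the first inequality of (13). In particular $g\ne0$, and $\phi\ge\|g\|\|v\|$ completes (14).

Let $T(t)=\max\{0,\min\{t,1-t\}\}$. This function is 1-Lipschitz and $T(t)\ge t(1-t)$. Suppose that $r_j\neq0$. If $t=g_j/r_j$ lies in $[0,1]$, then $\bar x_j=(1-t)x_j+t\tilde x_j\ge t\tilde x_j$. Thus $\bar x_j/\tilde x_j\ge T(g_j/r_j)$ in all cases, and

$$v_j(r_j-v_j)\le r_j^2\,T(v_j/r_j)\le w_j\bar x_j+|r_j|\,|g_j-v_j|.$$

The inequality between the outer terms also holds if $r_j=0$. Summing gives $A\|r\|^2\le w^T\bar x+\|r\|\|g-v\|$. Hence $S=\frac12\|g-v\|^2+Aw^T\bar x$ satisfies

$$2S\ge\big(\|g-v\|-A\|r\|\big)^2+A^2\|r\|^2\ge\frac{\mu^2(1-\eta)}8\|v\|^2.$$

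Since also $2S\ge\|g-v\|^2$, we get

$$2\phi\le3\|v\|^2+2\|g-v\|^2\le\frac{26}{\mu^2(1-\eta)}\,2S.$$

This is the second inequality of (13). □

**Lemma 4.** *For every $\chi<1+\mu$ there is $\varepsilon=\varepsilon(\mu,\eta,\chi)>0$ with the following property. If $r\ne0$ and $\|x-x^*\|\le\varepsilon\min_jx^*_j$ for some solution $x^*>0$, then $g^T(x-z)\ge\chi\phi$ for all $z\in\Omega^*$.*

**Proof:** The constants in $O(\cdot)$ below depend only on $\eta$. By (13), $\|x-x^*\|\ge\phi/\|g\|\ge\|g\|/2$. Together with (14), this shows that $\|g\|$ and $\|r\|$ are $O(\varepsilon)\min_jx_j^*$. Consequently $\bar x_j$ and $\tilde x_j$ are both of the form $(1+O(\varepsilon))x_j^*$.

For small $\varepsilon$ the projection in (9) is therefore inactive, and $g-v=Aw$. We have $\|w\|=O(\varepsilon)\|r\|$ and $A\|r\|\le\|v\|/(1-\eta)$. Hence $\phi=(1+O(\varepsilon))\|v\|^2$. By (16),

$$Aw^T\bar x=(1+O(\varepsilon))A\|r\|^2\ge(1-O(\varepsilon))\mu\|v\|^2.$$

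The first inequality of (13) now gives the assertion. □

The main estimate does not depend on how $g^k$ and $\phi_k$ are produced. Write $t_+=\max\{t,0\}$ and, for a fixed point $z$,

$$u_k=\frac{D_k}{\|D_k\|},\qquad s_k=\frac{\omega\phi_k}{\|D_k\|},\qquad b_1=0,\qquad b_{k+1}=\big(u_k^T(z-x^{k+1})\big)_+.$$

Thus $b_{k+1}$ is the distance by which step $k$ passes $z$.

**Lemma 5.** *Let $K$ be closed and convex, $x^1,z\in K$, $0\le\rho<1$ and $0<\gamma<2\chi$. Assume that*

$$\omega\le\chi\qquad\text{or}\qquad\omega(1+\bar m)<2\chi.$$

*Then there are $C\ge0$ and $\kappa>0$, depending only on $\gamma,\rho,\chi,\bar m$, with the following property. As long as $(g^k)^T(x^k-z)\ge\chi\phi_k>0$, the iteration (2), (11) has $D_k\ne0$, and*

$$V_{k+1}\le V_k-\kappa s_k^2,\qquad\text{where } V_k=\|x^k-z\|^2+Cb_k^2. \tag{17}$$

**Proof:** Put $\rho'=\rho/(1-\rho)$. The assumption $\gamma<2\chi$ means that $\rho'<2\chi/\omega-1$. Write $e=x^k-z$, $u=u_k$, $s=s_k$ and $b=b_k$. By the definition of $D_k$,

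$$D_k^Te\ge\chi\phi_k-\lambda_k\|D_{k-1}\|\,b. \tag{18}$$

When $D_k\ne0$, define $y$ by $x^{k+1}=x^k-su+y$, and let $h=u^Ty$. Nonexpansiveness gives $\|su-y\|\le s$, so $h\ge0$. Inequality (5) gives $y^Te\le(1+\rho')(sh-\|y\|^2)$. Therefore

$$\|x^{k+1}-z\|^2\le\|e\|^2-2s\,u^Te+s^2+2\rho'sh-(1+2\rho')h^2, \tag{19}$$

$$b_{k+1}=(s-h-u^Te)_+. \tag{20}$$

*Case 1: $\omega\le\chi$.* Here we follow the induction of [5]. If $b=0$, then (18) gives $D_k\ne0$ and $u^Te\ge\chi s/\omega\ge s$. Hence $b_{k+1}=0$. The last two terms of (19) add up to at most $\rho's^2$. Thus (17) holds with $C=0$ and $\kappa=2\chi/\omega-1-\rho'$.

*Case 2: $\omega>\chi$ and $\omega(1+\bar m)<2\chi$.* Now $\bar m$ is finite, so $D_k\neq0$. Choose a number $p$ with

$$\max\{\bar m,\rho'\}<p<\frac{2\chi}\omega-1<1,$$

and set

$$\kappa=\frac{2\chi}\omega-1-p,\qquad C=\frac{2p}{1-p},\qquad\sigma=\frac s2,\qquad B=(1-p)\sigma+pb>0.$$

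By (18), $u^Te\ge(1+p+\kappa)\sigma-pb$. Hence $b_{k+1}\le(B-h)_+$, and (19) yields

$$V_{k+1}-V_k+\kappa s^2\le-4p\sigma(\sigma-b)+C(B^2-b^2)+R(h)=-J+R(h),$$

where

$$J=2p(1+p)(\sigma-b)^2,\qquad R(h)=4p\sigma h-h^2+C\big((B-h)_+^2-B^2\big).$$

It remains to show that $R(h)\le J$. Since $\sigma=B+p(\sigma-b)$, the Cauchy–Schwarz inequality gives

$$\sigma^2\le\Big(\frac1C+\frac p{2(1+p)}\Big)(CB^2+J)=\frac{CB^2+J}{2p(1+p)}\le\frac{CB^2+J}{4p^2}.$$

For $h\ge B$ it follows that $R(h)\le4p^2\sigma^2-CB^2\le J$. For $0\le h\le B$ we have

$$R(h)=(4p\sigma-2CB)h+(C-1)h^2.$$

The coefficient of $h$ is nonpositive because $CB\ge2p\sigma$. Hence $R(h)\le(h/B)^2R(B)\le J$. □

**Theorem 1.** *Let $0<\gamma\le2$ and $0<\rho<1$, and let the $\beta_k$ be admissible with $\inf_k\beta_k>0$.*

*(a) If $\omega<\chi_0\omega^*$, and in particular if $\omega\le\omega^*$, the method converges from every $x^1>0$.*

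*(b) If $\omega<(1+\mu)\omega^*$, there is $\varepsilon>0$, depending only on $\mu,\eta,\omega,\omega^*$, such that the method converges whenever $\|x^1-x^*\|\le\varepsilon\min_jx^*_j$ for some solution $x^*>0$.*

**Proof:** In case (a), Lemmas 3 and 5 with $\chi=\chi_0$ give (17) for every $z\in\Omega^*$.

In case (b), choose $\chi\in(1,1+\mu)$ with $\omega<\chi\omega^*$, and take $\varepsilon<1$ from Lemma 4. Induction with $z=x^*$ gives $\|x^k-x^*\|^2\le V_k\le V_1=\|x^1-x^*\|^2$. So Lemma 4 applies at every step, and (17) again holds for every $z\in\Omega^*$.

Suppose that the method does not stop. By (17), the iterates are bounded and $s_k\to0$. Since $\|D_k\|\le(1+\sup\psi)\|g^k\|$, inequality (14) gives $r^k\to0$. By (15),

$$\beta_kF(x^k)\ge(1+\mu)r^k,\qquad \beta_k(\tilde x^k)^TF(x^k)=(1+\mu)(\tilde x^k)^Tr^k+\mu\|r^k\|^2.$$

It follows that every cluster point $x^\infty$ solves (1). For $z=x^\infty$, the sequence $V_k$ is nonincreasing and satisfies $V_k\le(1+C)\|x^k-x^\infty\|^2$. Thus $V_k\to0$ and $x^k\to x^\infty$. □

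**Remark 2.** The full range $0<\gamma<2$ can be recovered for any rule by storing one more number, in the spirit of the aggregation in [11]. Set $t_1=0$ and, after forming $D_k$, put $\hat\phi_k=\phi_k+\lambda_kt_k$. If $\hat\phi_k\|g^k\|\le\phi_k\|D_k\|$, reset $(D_k,\hat\phi_k)=(g^k,\phi_k)$. Take the step (2) with $\hat\phi_k$ in place of $\phi_k$, and set

$$t_{k+1}=\hat\phi_k-D_k^T(x^k-x^{k+1}).$$

By induction, $D_k^T(x^k-z)\ge\hat\phi_k>0$ for $z\in\Omega^*$. Lemma 5 then applies to the pairs $(D_k,\hat\phi_k)$ with $\psi=0$ and $\chi=1$. Since $\hat\phi_k/\|D_k\|\ge\phi_k/\|g^k\|$, the proof of Theorem 1 gives global convergence when $\inf_k\beta_k>0$.

## 4 Counterexamples

This section shows that the threshold of Theorem 1(b) is exact for every rule. We then examine the parameters (10) and the method of [5].

### 4.1 Counterexample I

We prescribe an orbit that is invariant under a rotation and then interpolate a mapping through it. Goujaud, Taylor and Dieuleveut [7] used this device for the heavy-ball method.

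**Theorem 2.** *Let $\psi$ be a deflection rule, $\mu,\eta,\rho\in(0,1)$, $\varepsilon>0$ and $\omega>(1+\mu)\omega^*$.*

*(a) There are a strongly monotone Lipschitz mapping $F:\mathbb R^2\to\mathbb R^2$, with solution $x^*>0$, and a point $x^1>0$ with $\|x^1-x^*\|\le\varepsilon\min_jx_j^*$, such that $\beta_k=1$ is admissible at every step, no $D_k$ with $k\ge1$ vanishes, and*

$$\|x^k-x^*\|=1\qquad\text{for all }k\ge2.$$

*(b) For rule (3) and $\eta>0.3$, one can arrange in addition that $(x^k)_{k\ge2}$ has period four and that the self-adaptive rule of [3], started with $\beta_1=1$, keeps $\beta_k=1$.*

**Proof:** Identify $\mathbb R^2$ with $\mathbb C$. In this proof a bar on a complex number denotes conjugation. We shall take $x^*=(M,M)$ with $M$ large, and we write $x=x^*+y$.

*Step 1: the orbit.* Choose $c\in(-1,1)$ such that $m=m(c)$ satisfies $\theta\omega(1+m)>2$. Put

$$q=-c+\mathrm i\sqrt{1-c^2},\qquad N=|q+\psi(c)|,\qquad\zeta=\frac{q+\psi(c)}N.$$

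Then $|\zeta|=1$, $\zeta\ne1$ and $\zeta-m=q/N$. In case (a), let $Y_0$ be the unit circle. In case (b), choose $c>0$, so that $\zeta=\mathrm i$, and let $Y_0=\{\pm1,\pm\mathrm i\}$. Define

$$u=\frac{\bar\zeta-1}{|1-\zeta|},\qquad G=\frac{1-\zeta}{\omega(1-m\zeta)}=\frac{N|1-\zeta|}{\omega}\,qu,\qquad W_0=\frac\theta G.$$

Since $\operatorname{Re}\frac1{1-\zeta}=\frac12$,

$$\operatorname{Re}W_0=\frac{\theta\omega(1+m)}2>1. \tag{21}$$

For a large $H>0$, let $y^1=1+\omega Hu$ and $Y=Y_0\cup\{y^1\}$. Set $p(y^1)=Hu$, and $p(y)=Gy$ on $Y_0$. We shall construct $F$ so that, at each point $x^*+y$ with $y\in Y$, the first two steps with $\beta=1$ produce

$$\frac{\phi}{\|g\|^2}\,g=p(y). \tag{22}$$

Assume (22) for the moment. For large $M$ the projection in (2) is inactive in the steps that follow. The first iteration gives $y^2=1$ and $u_1=u$. Suppose that $y^k\in Y_0$ and $u_{k-1}=uy^k$. Then $g^k/\|g^k\|=qu_{k-1}$, so $c_k=c$ and $D_k=N\|g^k\|\zeta u_{k-1}$. Hence $s_k=\omega|G|/N=|1-\zeta|$, and

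$$y^{k+1}=y^k-|1-\zeta|\,\zeta uy^k=\zeta y^k,\qquad u_k=uy^{k+1}.$$

This is the required orbit.

*Step 2: monotone data.* Let $\nu=\nu_0+\mathrm i\nu_1$, where $\nu_0>0$ is small. In case (a), take $\nu_1=0$. In case (b), take $0.3<|\nu_1|<\eta$ with $\nu_1\operatorname{Im}W_0\ge0$. Put

$$a=1-\theta\nu,\qquad\ell=\frac{\bar a}{\theta(1-\nu_0)},\qquad r(y)=\ell p(y),\qquad W=\frac1{\ell G}=\frac{(1-\nu_0)W_0}{\bar a}.$$

We prescribe

$$f(0)=0,\qquad f(y)=r(y),\qquad f(y-r(y))=a\,r(y)\qquad(y\in Y), \tag{23}$$

and claim that these data are strongly monotone.

For $y\in Y_0$ and $r=r(y)$, the data are $Wr\mapsto r$ and $(W-1)r\mapsto ar$. By (21) and the choice of $\nu_1$, for small $\nu_0$ we have

$$\operatorname{Re}W>0,\qquad\operatorname{Re}\big(\bar a(W-1)\big)=(1-\nu_0)\operatorname{Re}W_0-\operatorname{Re}a>0.$$

So each of these two families, together with $0\mapsto0$, is the restriction of a strongly monotone linear mapping.

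To compare the families, take $Wr\mapsto r$ and $(W-1)r'\mapsto ar'$, where $r=(1+\Delta)r'$ and $|1+\Delta|=1$. As $\operatorname{Re}\Delta=-|\Delta|^2/2$, the inner product of the two differences is $|r'|^2E$, where

$$E=\big(\operatorname{Re}W-\tfrac12\big)|\Delta|^2+\theta\operatorname{Re}(\bar\nu W\Delta)+\theta\nu_0.$$

In case (a), for small $\nu_0$ we have $\operatorname{Re}W>1$, and hence

$$E\ge\tfrac12|\Delta|^2-\theta\nu_0|W||\Delta|+\theta\nu_0\ge\theta\nu_0\big(1-\tfrac12\theta\nu_0|W|^2\big)>0.$$

In case (b), $E=\theta\nu_0>0$ if $\Delta=0$. The other three values of $\Delta$ satisfy $|\operatorname{Im}\Delta|\le|\Delta|^2/2$. At $\nu_0=0$ we have $\theta\bar\nu W=W-W_0$, so for these values

$$E=\tfrac12\big(\operatorname{Re}W+\operatorname{Re}W_0-1\big)|\Delta|^2+\theta\nu_1\operatorname{Re}W\,\operatorname{Im}\Delta>0.$$

Positivity persists for small $\nu_0>0$.

Since $\omega>1+\mu$, we may fix $\nu_0$ so small that also $|\nu|<\eta$ and

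$$0<\operatorname{Re}\ell=\frac{1+\mu-\nu_0}{1-\nu_0}<\omega.$$

It remains to consider $y^1$ and $y^1-r(y^1)$. Comparing them with each other gives the inner product $\theta\nu_0|r(y^1)|^2>0$. Comparing them with any other point of (23) gives, respectively,

$$\omega(\operatorname{Re}\ell)H^2+O(H)\qquad\text{and}\qquad a\ell(\omega-\operatorname{Re}\ell)H^2+O(H).$$

Here $a\ell$ is real and positive. Fix $H$ so large that both expressions are positive.

The data thus consist of five compact pieces: the two families and three single points. The inner products between different pieces are strictly positive, so the pieces are disjoint. By compactness, $f$ is strongly monotone and Lipschitz on their union $Z$.

*Step 3: the logarithmic term.* For $y\in Y$ and $r=r(y)$, let $w_j=r_j^2/(M+y_j-r_j)$, $j=1,2$. Both the size and the Lipschitz constant of $w$ on $Y$ are $O(1/M)$. Prescribe

$$F(x^*)=0,\qquad F(x^*+y)=(1+\mu)r+\mu w,\qquad F(x^*+y-r)=F(x^*+y)+\xi, \tag{24}$$

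with $\xi=\xi(y)$ still to be chosen. By (15), the predictor at $x^*+y$ is $x^*+y-r$.

When the projection in (9) is inactive, $g=\alpha(d+\theta\mu w)$. The left side of (22) is then a function $\Pi(r,\xi,w)$ that is smooth near $(r,-\nu r,0)$. Multiplying all three arguments by a nonzero complex number multiplies $\Pi$ by that number. Moreover,

$$\Pi(1,\xi,0)=\frac{\operatorname{Re}d-\theta\mu}{|d|^2}\,d,\qquad d=1+\theta\xi,$$

and so $\Pi(1,-\nu,0)=1/\ell$. In polar coordinates this mapping of $d$ reads

$$(|d|,\arg d)\mapsto\Big(\cos(\arg d)-\frac{\theta\mu}{|d|},\ \arg d\Big).$$

It is a local diffeomorphism at $d=a$, because $\mu>0$. The implicit function theorem provides a smooth function $\Xi$ near $0$ with $\Xi(0)=-\nu$ and $\Pi(1,\Xi(t),t)=1/\ell$.

Take $\xi=r\,\Xi(w/r)$. For large $M$, the projection in (9) is inactive and (22) holds. Also $\|\xi\|/\|r\|=|\nu|+O(1/M)$. This ratio is below $\eta$, and in case (b) it is above $0.3$.

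Finally, $\theta F(x^*+\cdot)-f$ has Lipschitz constant $O(1/M)$ on $Z$. For large $M$ the data (24) are therefore strongly monotone and Lipschitz, and Lemma 2 extends them to $\mathbb R^2$. We also have $|y^1|\le\varepsilon M$ for large $M$. □

**Corollary 1.** *Fix a deflection rule, $\eta,\rho\in(0,1)$ and $\gamma\in(0,2]$. The method converges for every $\mu\in(0,1)$, every solvable continuous monotone NCP, every $x^1>0$ and all admissible $\beta_k$ with $\inf_k\beta_k>0$ if and only if $\omega\le\omega^*$.*

**Proof:** Sufficiency is Theorem 1(a). If $\omega>\omega^*$, apply Theorem 2 with a small $\mu$. □

For a single fixed $\mu$ and arbitrary starting points, our results leave the interval $\chi_0\omega^*\le\omega\le(1+\mu)\omega^*$ undecided. For $\mu=0.01$ its relative width is below one percent.

**Remark 3.** If $\bar m<1$, the angle between $g^k$ and $D_k$ is at most $\arcsin\bar m$. For the parameters (10) we have $\omega=1.881$, so Theorem 2(a) excludes every rule with $\bar m\ge0.074$. Hence a rule that is safe at these parameters for all admissible $\beta_k$ bounded away from zero never turns $g^k$ by as much as $4.3$ degrees.

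**Remark 4.** The inequality $\omega>1+\mu$ was used only to enter the circle. If we omit the entry point and start at $y=1$ with $D_0=u$, the construction needs only $\omega(1+\bar m)>2(1+\mu)$. Thus rule (3), when warm-started with a nonzero $D_0$, can cycle for every $\gamma>0$.

### 4.2 Counterexample II

Theorem 2 uses a special starting point. The next result concerns all starting points.

**Theorem 3.** *Let $F(x)=x-x^*$ with $x^*>0$ in $\mathbb R^n$. Use rule (3) with $\beta_k=\beta\in(0,\eta]$, and assume that*

$$\Gamma=\frac{\omega\beta(1-\beta)}{(1+\mu)(1+\mu-\beta)}>1.$$

*Then no infinite run of the method tends to $x^*$. This applies to the self-adaptive algorithm of [3] with the parameters (10).*

**Proof:** Here $\xi^k=-\beta_kr^k$. With (10), the trial value $1$ is replaced by $0.8$, which is then never changed, and $\Gamma>1.41$. So it suffices to prove the first assertion.

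Suppose that $e^k=x^k-x^*\to0$ along an infinite run. By Lemma 3, $r^k$ and $g^k$ are $O(\|e^k\|)$. Both projected points tend to $x^*>0$, so both projections are eventually inactive. From (8) and (15),

$$v^k=\frac{1-\beta}{1+\mu-\beta}\,r^k,\qquad r^k=\theta\beta e^k+O(\|e^k\|^2),\qquad g^k=v^k+O(\|e^k\|^2).$$

Therefore

$$\frac{g^k}{\|g^k\|}=\frac{e^k}{\|e^k\|}+o(1),\qquad\frac{\omega\phi_k}{\|g^k\|}=(\Gamma+o(1))\|e^k\|.$$

Let $N_k=\|D_k\|/\|g^k\|\in(0,1]$. Rule (3) gives $(g^k)^TD_k=\|D_k\|^2$. Thus $g^k/\|g^k\|=N_ku_k+u_k'$, where $u_k'\perp u_k$ and $\|u_k'\|^2=1-N_k^2$. Since $e^{k+1}=e^k-s_ku_k$,

$$\frac{N_k}{\|e^k\|}\,e^{k+1}=-(\Gamma-N_k^2)u_k+N_ku_k'+o(1). \tag{25}$$

The main term on the right has squared norm

$$\Gamma^2-(2\Gamma-1)N_k^2\ \ge\ \max\big\{(\Gamma-1)^2,\ \Gamma^2(1-N_k^2)\big\}.$$

For large $k$ it follows that $(g^{k+1})^Tu_k<0$, so $D_{k+1}$ is the component of $g^{k+1}$ orthogonal to $u_k$. By (25),

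$$N_{k+1}\le N_k/\Gamma+o(1).$$

Hence $N_k\to0$. Now (25) gives $\|e^{k+1}\|/\|e^k\|\to\infty$, which contradicts $e^k\to0$. □

### 4.3 The Camerini–Fratta–Maffioli method

Let $f:\mathbb R^n\to\mathbb R$ be convex, and suppose that it attains its known minimum value $f^*$ over a closed convex set $K$. The method of [5], with projection onto $K$, is (2), (11) with

$$\rho=0,\qquad g^k\in\partial f(x^k),\qquad\phi_k=f(x^k)-f^*,\qquad\psi(c)=\tau\max\{c,0\}.$$

It stops when $\phi_k=0$.

**Theorem 4.** *Let $\tau\ge0$ and $\gamma>0$ be constant. This method converges for all such $f$ and $K$, all $x^1\in K$ and all choices of subgradients if and only if*

$$\gamma\le1\qquad\text{or}\qquad\gamma<2(1-\tau).$$

**Proof:** In the stated region, Lemma 5 applies with $\chi=1$ to every minimizer $z$. The iterates, and hence the subgradients, are bounded. Thus $s_k\to0$ implies $f(x^k)\to f^*$, and the whole sequence converges as in Theorem 1.

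Conversely, let $\gamma>1$ and $\gamma\ge2(1-\tau)$. If $\tau\ne1$, take $f(x)=|x|$, $K=\mathbb R$ and $x^1=1$. Then $x^2=1-\gamma<0$. By induction, for $k\ge2$ we have $c_k=1$, $D_k=(1-\tau)g^k$ and

$$x^{k+1}=\Big(1-\frac\gamma{1-\tau}\Big)x^k.$$

The factor is at most $-1$ if $\tau<1$, and it exceeds $1$ if $\tau>1$.

If $\tau=1$, choose $0<\delta<\min\{\gamma-1,1/(2\gamma)\}$ and take

$$K=\mathbb R^2,\qquad f(x)=\max\{|x_1|+|x_2|,\ (1+\delta)x_1\},\qquad x^1=(1,\delta/2).$$

Then $D_1=(1+\delta,0)$ and $x^2=(1-\gamma,\delta/2)$. Define

$$a_1=\delta/2,\qquad a_2=\gamma-1,\qquad a_{k+1}=\gamma a_k+(\gamma-1)a_{k-1}.$$

We have $\gamma a_k\le a_{k+1}\le2\gamma a_k$ for $k\ge2$. As long as only the first term of $f$ is active, the steps alternate between the two coordinates and reverse their signs. The coordinates of $x^k$ then have absolute values $a_{k-1}$ and $a_k$.

The second term is inactive at $x^2$, where $x_1<0$. It is also inactive at all later iterates, where $|x_2|\ge|x_1|/(2\gamma)>\delta|x_1|$. Hence $\|x^k\|\to\infty$. □

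## References

[1] A. Auslender, M. Teboulle and S. Ben-Tiba, A logarithmic-quadratic proximal method for variational inequalities, *Comput. Optim. Appl.* **12**, 31–40 (1999).

[2] A. Bnouhachem, M.A. Noor, A. Massaq and S. Zhaohan, A note on LQP method for nonlinear complimentarity problems, *Adv. Model. Optim.* **14**(1), 269–283 (2012).

[3] A. Bnouhachem, A. Ou-yassine, M.A. Noor and G. Lakhnati, Modified LQP method with a new search direction for nonlinear complimentarity problems, *Appl. Math. Inf. Sci.* **10**(4), 1375–1383 (2016).

[4] U. Brännlund, A generalized subgradient method with relaxation step, *Math. Program.* **71**, 207–219 (1995).

[5] P.M. Camerini, L. Fratta and F. Maffioli, On improving relaxation methods by modified gradient techniques, *Math. Program. Study* **3**, 26–34 (1975).

[6] G. d'Antonio and A. Frangioni, Convergence analysis of deflected conditional approximate subgradient methods, *SIAM J. Optim.* **20**, 357–386 (2009).

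[7] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).

[8] D. Han, A new class of projection and contraction methods for solving variational inequality problems, *Comput. Math. Appl.* **51**, 937–950 (2006).

[9] B.S. He, L.Z. Liao and X.M. Yuan, A LQP based interior prediction-correction method for nonlinear complementarity problems, *J. Comput. Math.* **24**(1), 33–44 (2006).

[10] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* **22**, 77–108 (1934).

[11] K.C. Kiwiel, The efficiency of subgradient projection methods for convex optimization, Part II: Implementations and extensions, *SIAM J. Control Optim.* **34**, 677–697 (1996).

[12] H.D. Sherali and O. Ulular, A primal-dual conjugate subgradient algorithm for specially structured linear and convex programming problems, *Appl. Math. Optim.* **20**, 193–221 (1989).
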